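\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\numberwithin{assumption}{section}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proofof}[1]{\bigskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\begin{center}
{\large \textbf{Log-Normal Chain-Ladder Forecasts with Guaranteed Coverage}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent \textsc{Summary}
We construct a distribution forecast for the reserve in the log-normal chain-ladder model whose quantiles have at least their nominal coverage in finite samples.
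The guarantee holds for every dimension of the triangle and every value of the parameters, all of which are estimated.
The forecast is the upper envelope of a family of linear rules, each calibrated at the parameter value most favourable to it.
It is exact for a single cell, and for small variance it agrees to first order with the $\mathsf{t}$ forecast of Kuang and Nielsen.
We also show that the inequality in the guarantee is unavoidable.
In every dimension, naturally ordered bounds for the reserve and its cells cannot all be exact.
At a fixed variance, no bound that stays above the point forecast becomes uniformly calibrated as the triangle grows.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A general insurer must quote an amount that its outstanding claims will exceed with probability at most, say, 1 in 200.
The amount is computed from a run-off triangle, so it is random, and the probability should allow for this.
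Gerrard and Tsanakas (2011) formulated solvency in this way and gave exact solutions for a single loss from a transformed location-scale family.
Fr{\"o}hlich and Weng (2018) posed the question for one-year reserve risk. They proposed a fiducial method whose coverage is close to nominal in simulations.

The log-normal chain-ladder of Kremer (1982) and Verrall (1991) is the natural model in which to look for a finite sample answer, since it is a normal regression on the log scale.
Each future cell has an exact Student bound.
The reserve, however, is a sum of log-normal cells with unknown relative sizes, and the pivot behind the Student bound is lost.
Kuang and Nielsen (2018) avoided the problem by letting the variance vanish, and obtained a $\mathsf{t}$ forecast.
In their application the standard deviation is $0.41$.
At that value their 99.5\% bound for the oldest open accident year is only a 95\% bound, as we show in \S\ref{s:emp}.

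The general theory of prediction does not close the gap.
The calibration methods of Beran (1990) and Barndorff-Nielsen and Cox (1996) are asymptotic.
The exact results of Severini, Mukerjee and Ghosh (2002) and Lawless and Fredette (2005) need invariance or a pivot.
Martin and Lingham (2016) consider a sum of identically distributed log-normal variables. They note that their pivotal argument does not apply and check coverage by simulation.
One can obtain a guarantee by maximizing the reserve over a prediction ellipsoid for all future cells.
For a triangle of dimension 20 this replaces the $\mathsf{t}$ quantile $2.6$ by a number above $13$.
What is needed is a guarantee that keeps the $\mathsf{t}$ quantile.

We provide such a guarantee.
Consider bounds for the log reserve that are linear in the least squares forecasts and the residual standard deviation.
For each slope we choose the intercept at the \emph{most favourable} parameter value, so that the rule never covers more often than it should.
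Our main result is that the maximum of all these rules covers at least as often as it should, at every parameter value.
The reason is that every parameter value is the most favourable one for some rule.
The bound reproduces the forecast of Kuang and Nielsen when the variance is small, and the true quantile when the estimation error is small.
A somewhat larger version can be found by simulation, with a guarantee that includes the Monte Carlo error.

It is then natural to ask whether the coverage could be made exactly nominal.
We give two negative answers, both allowing arbitrary randomized procedures.
In every triangle, exact bounds for the reserve and for one of its cells are incompatible with the ordering of these quantities.
In growing triangles with fixed variance, the calibration error stays away from zero.
Thus a one-sided guarantee is the appropriate aim, and small variance asymptotics cannot be replaced by large triangle asymptotics.

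Several ideas are borrowed.
Convexity of quantiles under log-concavity goes back to Pr{\'e}kopa (1971).
For a convex function of a parameter, with no future noise, an envelope of linear confidence limits is an instance of the intersection-union principle of Berger (1982).
The rank argument for the simulated bound is that of the Monte Carlo test of Barnard (1963).
Analytic continuation was used against exact tests by Linnik (1968).
Hirano and Porter (2012) rule out quantile unbiased estimators of non-differentiable functionals, whereas the reserve is smooth.

In \S\ref{s:review} we review the model.
The forecast and its guarantee are in \S\ref{s:env}, and the impossibility results are in \S\ref{s:imp}.
We return to the data of Kuang and Nielsen in \S\ref{s:emp} and conclude in \S\ref{s:conc}.
The proofs are collected in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Review of the log-normal chain-ladder model}
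\label{s:review}

\subsection{Data and model}

Let $Y_{ij}$ be the incremental payment for accident year $i$ and development year $j$, where $1\le i,j\le k$ and $k\ge3$.
We observe the upper triangle $\I=\{i+j\le k+1\}$ and forecast the lower triangle $\J=\{i+j>k+1\}$.
The predictor is
\[
  \mu_{ij}=\alpha_i+\beta_j+\delta=X_{ij}'\xi ,
\]
where $\xi$ is an identified, freely varying parameter of dimension $2k-1$.

\begin{assumption}\label{as:LN}
\textbf{Log-normal model}.
The variables $y_{ij}=\log Y_{ij}$, for $(i,j)\in\I\cup\J$, are independent $\mathsf{N}(X_{ij}'\xi,\omega^2)$, where $\xi$ and $\omega>0$ are unknown.
\end{assumption}

This assumption is maintained unless we say otherwise.
The target is $Y_\A=\sum_{(i,j)\in\A}Y_{ij}$ for a non-empty set $\A\subset\J$.
This covers the total reserve, the reserve for an accident year and the cash flow in a calendar year.
We index the $N$ cells of $\A$ by $a$.

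\subsection{Statistical analysis}

Let $X$ and $X_\A$ be the design matrices for $\I$ and $\A$.
Least squares on $\I$ gives $\hat\xi$ and the residual variance $s^2$, which has $\nu=(k-1)(k-2)/2$ degrees of freedom.
Put $\mu=X_\A\xi$, $\hat\mu=X_\A\hat\xi$ and $V=X_\A(X'X)^{-1}X_\A'$.
The vector $y_\A$ of future log payments and the estimators satisfy
\begin{equation}\label{EDS}
  y_\A=\mu+\omega E,\qquad \hat\mu=\mu+\omega D,\qquad s=\omega S,
\end{equation}
where $E\sim\mathsf{N}(0,I_N)$, $D\sim\mathsf{N}(0,V)$ and $\nu S^2\sim\chi^2_\nu$ are independent.
We write $t_\tau$ and $S_\tau$ for the $\tau$-quantiles of $\mathsf{t}_\nu$ and $S$.

The log reserve is $g(y_\A)$, where $g(x)=\log\sum_a\exp(x_a)$ is convex.
The gradient $w(x)$ of $g$ belongs to the simplex $\Delta=\{b\in\R^N: b_a\ge0,\ \sum_a b_a=1\}$.
With the entropy $H(b)=-\sum_a b_a\log b_a$ we have the standard formula
\begin{equation}\label{gibbs}
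  g(x)=\max_{b\in\Delta}\{b'x+H(b)\},
\end{equation}
where the maximum is attained at $b=w(x)$.
Finally, let $\sigma_b^2=b'(I_N+V)b$, so that $b'(E-D)/S$ is distributed as $\sigma_b\mathsf{t}_\nu$.

\subsection{Distribution forecasting}

A \emph{bound} $U$ is a function of the upper triangle, and possibly of independent random numbers, with values in $[0,\infty]$.
Its \emph{coverage} is $\PP_{\xi,\omega}(Y_\A\le U)$, where both triangles are random.
In the present notation, the $\tau$-quantile of the forecast of Kuang and Nielsen (2018, Theorem 3.8) is
\begin{equation}\label{KN}
  U_\tau^{KN}=\exp\{g(\hat\mu)\}\{\exp(s^2/2)+t_\tau s\,\sigma_{w(\hat\mu)}\}.
\end{equation}
Its coverage tends to $\tau$ as $\omega\to0$.
When $N=1$, the Student bound $\exp(\hat\mu+t_\tau s\sigma)$, with $\sigma^2=1+V$, has coverage $\tau$ for all parameter values.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
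\section{The envelope forecast}
\label{s:env}

\subsection{Definition and guarantee}

Fix a level $0<\tau<1$.
A \emph{linear rule} bounds the log reserve by $b'\hat\mu+cs+d$, where $b\in\Delta$ and $c\in\R$.
By (\ref{EDS}), it covers when $d$ is at least
\begin{equation}\label{T}
  T_{b,c}(\mu,\omega)=g(\mu+\omega E)-b'(\mu+\omega D)-c\,\omega S .
\end{equation}
Let $q_{b,c}(\mu,\omega)$ be the $\tau$-quantile of this variable.
It is the intercept that gives the rule exact coverage at $(\mu,\omega)$.
The usual way to a guarantee would be to maximize it over the parameters.
We minimize it instead, and then maximize over the rules:
\begin{equation}\label{env}
  d(b,c)=\inf_{\mu\in\R^N,\ \omega>0}q_{b,c}(\mu,\omega),
  \qquad
  u_\tau(m,s)=\sup_{b\in\Delta,\ c\in\R}\{b'm+cs+d(b,c)\}.
\end{equation}
The value $d(b,c)=-\infty$ is allowed.
The \emph{envelope forecast} is $U_\tau=\exp\{u_\tau(\hat\mu,s)\}$.

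\begin{theorem}\label{t:main}
\textbf{Guaranteed coverage}.
For every $k\ge3$, every $\A$, every $0<\tau<1$ and all $\xi$ and $\omega$,
\[
  \PP_{\xi,\omega}(Y_\A\le U_\tau)\ge\tau .
\]
\end{theorem}

The proof shows that $q_{b,c}$ is convex in $(\mu,\omega)$.
A fixed point argument then finds a slope $(b,c)$ for which the true parameter value is a stationary point, and hence the minimizer in (\ref{env}).
That rule is exact at the true value and lies below the envelope.
We do not need to know which rule it is.

Only the representation (\ref{EDS}) is used.
The theorem therefore applies to any normal linear model for the log payments with an identified predictor and $\nu\ge1$.
Known discount factors can be absorbed in $\mu$ and $\hat\mu$.

\subsection{First properties}

The next result shows that $U_\tau$ is a quantile function with the monotonicity that one expects of a reserve.
It also shows that the level in Theorem \ref{t:main} cannot be improved.

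\begin{theorem}\label{t:prop}
$(i)$ The function $u_\tau(m,s)$ is finite for $s>0$.
It is non-decreasing in $\tau$ and in each $m_a$, it does not decrease when $\A$ is enlarged, and $u_\tau(m+x\one,s)=u_\tau(m,s)+x$.

\noindent
$(ii)$ We have $u_\tau(m,s)\ge g(m)+t_\tau s\,\sigma_{w(m)}$.
Equality holds for $N=1$, so that $U_\tau$ is then the Student bound.

\noindent
$(iii)$ If $(k,2)\in\A$, as for the total reserve, then $\inf_\xi\PP_{\xi,\omega}(Y_\A\le U_\tau)=\tau$ for every $\omega$.
\end{theorem}

\subsection{Computation}

The inner problem in (\ref{env}) is convex, but we do not know that the outer problem is concave.
We therefore also give a larger bound that is easier to evaluate.
Let $\Lambda_b(x)=\log\sum_a b_a\exp(x_a)$.
Simulate an independent copy $(E^*,D^*,S^*)$ of $(E,D,S)$, put $\omega^*=s/S^*$ and compute
\begin{equation}\label{G}
  G=\sup_{b\in\Delta,\ v>0}\Big\{b'(\hat\mu-\omega^*D^*)+H(b)+\frac{\omega^*}{v}\Lambda_b(vE^*)+\frac{v(\omega^*-v)}{2}\Big\}.
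\end{equation}

\begin{theorem}\label{t:sim}
$(i)$ Let $G_{(r)}$ be the $r$th smallest of $B$ independent simulations of $G$.
Then $\PP_{\xi,\omega}(\log Y_\A\le G_{(r)})\ge r/(B+1)$ for all $\xi$ and $\omega$.

\noindent
$(ii)$ Given the data, the $\tau$-quantile of $G$ is at least $u_\tau(\hat\mu,s)$.

\noindent
$(iii)$ There is a finite $\Gamma$, depending only on $(E^*,D^*,S^*)$, such that
\[
  0\le G-g(\hat\mu)-s\,w(\hat\mu)'(E^*-D^*)/S^*\le s^2\Gamma .
\]
\end{theorem}

For fixed $v$ the objective in (\ref{G}) is concave in $b$.
Write $\log z=\min_{\lambda>0}(\lambda z-1-\log\lambda)$ and apply the minimax theorem and (\ref{gibbs}).
The maximum over $b$ becomes
\[
  \min_{\lambda>0}\Big\{g\Big(\hat\mu-\omega^*D^*+\frac{\omega^*\lambda}{v}e^{vE^*}\Big)-\frac{\omega^*}{v}(1+\log\lambda)\Big\}+\frac{v(\omega^*-v)}{2},
\]
with the exponential taken coordinatewise.
Each draw thus needs two nested scalar searches, whatever the dimension of the triangle.

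\subsection{Accuracy}

A guarantee is of little use if it is very wasteful.
We first show that it costs nothing to first order under the asymptotics of Kuang and Nielsen.

\begin{theorem}\label{t:small}
Fix $k$, $\A$ and $\tau$. As $s\to0$,
\[
  \sup_{m}|u_\tau(m,s)-g(m)-t_\tau s\,\sigma_{w(m)}|=\mathrm{o}(s),
\]
so that $\log(U_\tau/U_\tau^{KN})=\mathrm{o}(s)$.
As $\omega\to0$ the coverage of $U_\tau$ tends to $\tau$ uniformly in $\xi$.
For fixed $\xi$ it also tends to $\tau$ if Assumption \ref{as:LN} is replaced by the generalized log-normal model of Kuang and Nielsen (2018) on both triangles.
\end{theorem}

Next, we compare with the true quantile at an arbitrary variance.
Let $Q_\tau(\mu,\omega)$ be the $\tau$-quantile of $g(\mu+\omega E)$ and let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{t:fixed}
Let $0<\eta<(1-\tau)/2$ and $z=\Phi^{-1}(1-\eta)$. Then
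\[
  u_\tau(m,s)\le\max\big\{Q_{\tau+2\eta}(m+vzV^{1/2}e,\,v):\ |e|\le1,\ v\in\{s/S_\eta,\,s/S_{1-\eta}\}\big\}.
\]
If $V\to0$ and $\nu\to\infty$, with $N$, $\mu$ and $\omega$ fixed, then $\log U_\tau\to Q_\tau(\mu,\omega)$ in probability.
\end{theorem}

The radius $z$ is a univariate normal quantile.
It does not grow with the number of parameters or cells, as the radius of a confidence ellipsoid would.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Limits to exact calibration}
\label{s:imp}

\subsection{Fixed triangles}

Payments are positive, so a bound for the reserve should be at least the bound for any one of its cells.
At a high level, the bound for a cell should in turn be at least its fitted median.
These two requirements already exclude exact coverage.

\begin{theorem}\label{t:noexact}
Let $k\ge3$ and $0<\tau<1$, and let $\A$ contain $(k,2)$ and $(2,k)$.
There are no bounds satisfying $\exp(\hat\mu_{k2})\le U_1\le U$ and
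\[
  \PP_{\xi,\omega}(Y_{k2}\le U_1)=\PP_{\xi,\omega}(Y_\A\le U)=\tau
\]
for all $(\xi,\omega)$ in a non-empty open set.
\end{theorem}

The theorem applies to the total reserve and to next year's cash flow.
For $\tau\ge1/2$ we may take $U_1$ to be the Student bound.
An exact bound for the total would then sometimes have to be smaller than the Student bound for one cell.
Restricting attention to small variances does not help.

The obstruction comes from the corner of the triangle.
The cell $(2,k)$ is estimated with variance $\omega^2(k+1)/(k-1)$, which exceeds its own variance $\omega^2$.
Any allowance for this cell that is sufficient at one variance turns out to be excessive at a much larger variance.

\subsection{Growing triangles}

One might hope that exactness returns in the limit as the triangle grows.
It does not, even if we drop the ordering and $\omega$ is known.

\begin{theorem}\label{t:nolimit}
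Fix $\omega>0$, $0<\tau<1$ and $c_0>0$.
There exist $\epsilon>0$ and $k_0$ such that, for all $k\ge k_0$, every bound $U\ge c_0\sum_{(i,j)\in\J}\exp(\hat\mu_{ij})$ satisfies
\[
  \sup_\xi|\PP_{\xi,\omega}(Y_\J\le U)-\tau|\ge\epsilon .
\]
\end{theorem}

Some condition on $U$ is needed in both theorems, since the bound that is $\infty$ with probability $\tau$ and $0$ otherwise is exact.
For $\tau\ge1/2$ the condition in Theorem \ref{t:nolimit} holds for $U_\tau^{KN}$ and $U_\tau$.
The proof continues the limiting coverage to complex parameter values at which two accident years cancel.
There the reserve is zero, and a positive bound cannot fail.
The theorem is qualitative, and $\epsilon$ may be very small.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Empirical illustration}
\label{s:emp}

Kuang and Nielsen (2018) analyze a US casualty triangle from XL Group with $k=20$.
They report a residual sum of squares of $28.956$ on $\nu=171$ degrees of freedom.
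Hence $s=0.4115$ and $t_{0.995}=2.605$.

The reserve for accident year 2 is the single cell $(2,20)$, for which $\sigma^2=40/19$ and $s\sigma=0.597$.
Formula (\ref{KN}) gives a 99.5\% bound of $2.43$ times the point forecast, as in their table.
The envelope forecast is exact here, and it is $\exp(2.605\times0.597-s^2/2)=4.35$ times the point forecast.
The smaller figure is the Student bound with $1.63$ in place of $2.605$.
It corresponds to a failure probability of about 5\% rather than 0.5\%.

The $\mathsf{t}$ forecast for the total reserve has the same shortfall at parameter values where this cell dominates the sum.
By Theorem \ref{t:main}, the envelope forecast has no shortfall at any parameter value.
We have not evaluated (\ref{env}) or (\ref{G}) numerically for the other accident years.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{s:conc}

In the log-normal chain-ladder, a solvency level can be guaranteed without letting the variance vanish or the triangle grow.
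The guarantee has no first order cost where the existing asymptotic theory applies.
Under mild conditions on the bounds, it cannot be sharpened to an equality.

The guarantee concerns upper bounds and assumes that the model is correct.
It would be useful to extend it to several lines of business with different unknown variances, where our convexity argument no longer applies.
The size of the excess coverage in typical triangles deserves a numerical study.
We also do not know whether a small triangle admits an exact bound that stays above the point forecast but violates the ordering in Theorem \ref{t:noexact}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Appendix: Proofs of Theorems}

We write $Z=E-D$.
Quantiles converge under convergence in distribution when the limiting quantile is unique, as it is in all cases below.
In particular, if $b_a=0$ we may set $\mu_a=-\infty$ in the infimum in (\ref{env}).
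We need the following result.

\begin{lemma}\label{l:prekopa}
\textbf{(Pr{\'e}kopa, 1971)}
If $\PP$ has a log-concave density on $\R^n$, then
$\PP\{\lambda C_0+(1-\lambda)C_1\}\ge\PP(C_0)^\lambda\PP(C_1)^{1-\lambda}$
for convex sets $C_0,C_1$ and $0<\lambda<1$.
\end{lemma}

\proofof{Theorem \ref{t:main}}

1. \textit{The quantile is smooth.}
The average $\bar E$ of the coordinates of $E$ is $\mathsf{N}(0,1/N)$ and independent of $E-\bar E\one$.
Since $g(x+h\one)=g(x)+h$, we can write $T_{b,c}=\omega\bar E+T^\circ$ with $T^\circ$ independent of $\bar E$. Thus
\[
  \PP(T_{b,c}\le x)=\EE\,\Phi\{\sqrt N(x-T^\circ)/\omega\}.
\]
Both $T^\circ$ and its derivatives in $(b,c,\mu,\omega)$ are continuous in these arguments and locally bounded by a multiple of $1+|E|+|D|+S$.
The distribution function is therefore continuously differentiable in $(x,b,c,\mu,\omega)$, with a positive derivative in $x$.
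By the implicit function theorem, $q_{b,c}(\mu,\omega)$ is continuously differentiable in all its arguments.

2. \textit{The quantile is convex in $(\mu,\omega)$.}
Write $D=V^{1/2}F$ with $F$ standard normal.
The vector $\zeta=(E,F,S)$ has a log-concave density, because that of $S$ is proportional to $x^{\nu-1}\exp(-\nu x^2/2)$ for $x>0$.
By (\ref{T}) we have $T_{b,c}(\mu,\omega)=h(\mu,\omega\zeta)$ for a jointly convex function $h$.

Take $(\mu^0,\omega_0)$ and $(\mu^1,\omega_1)$ with quantiles $q_0$ and $q_1$.
The sets $C_l=\{\zeta:h(\mu^l,\omega_l\zeta)\le q_l\}$ are convex and have probability $\tau$.
Let $(\mu,\omega,q)=\lambda(\mu^0,\omega_0,q_0)+(1-\lambda)(\mu^1,\omega_1,q_1)$ for $0<\lambda<1$, and put $\kappa=\lambda\omega_0/\omega$.
For $\zeta_l\in C_l$,
\[
  h[\mu,\omega\{\kappa\zeta_0+(1-\kappa)\zeta_1\}]
  =h\{\mu,\lambda\omega_0\zeta_0+(1-\lambda)\omega_1\zeta_1\}\le q .
\]
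Hence $T_{b,c}(\mu,\omega)\le q$ on $\kappa C_0+(1-\kappa)C_1$.
This set has probability at least $\tau$ by Lemma \ref{l:prekopa}, so $q_{b,c}(\mu,\omega)\le q$.

3. \textit{Large values of $c$.}
Divide (\ref{T}) by $|c|$. For fixed $(\mu,\omega)$, and uniformly over the compact set $\Delta$,
\begin{equation}\label{largec}
  \frac{q_{b,c}(\mu,\omega)}{|c|}\to
  \begin{cases}-\omega S_{1-\tau}&\text{as }c\to\infty,\\ \omega S_\tau&\text{as }c\to-\infty.\end{cases}
\end{equation}
By step 2,
\[
  \frac{q_{b,c}(\mu,\omega)-q_{b,c}(\mu,\omega/2)}{\omega/2}
  \le\partial_\omega q_{b,c}(\mu,\omega)
  \le\frac{q_{b,c}(\mu,2\omega)-q_{b,c}(\mu,\omega)}{\omega}.
\]
So there is a $C>0$ such that, for all $b\in\Delta$, the derivative $\partial_\omega q_{b,c}(\mu,\omega)$ is negative at $c=C$ and positive at $c=-C$.

4. \textit{The fixed point.}
Let $(\mu,\omega)$ be the true value.
The function $q_{b,c}(\mu,\omega)+b'\mu$ is the $\tau$-quantile of $g(\mu+\omega E)-\omega b'D-c\omega S$.
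It is non-decreasing in each $\mu_a$, and it rises by $x$ when $x\one$ is added to $\mu$.
Its gradient $\nabla_\mu q_{b,c}+b$ therefore belongs to $\Delta$.
With $\Pi$ the projection on $[-C,C]$, the map
\[
  (b,c)\mapsto\big(b+\nabla_\mu q_{b,c}(\mu,\omega),\ \Pi\{c+\partial_\omega q_{b,c}(\mu,\omega)\}\big)
\]
takes $\Delta\times[-C,C]$ continuously into itself.
Brouwer's theorem gives a fixed point $(b,c)$.
Step 3 excludes $c=\pm C$, so both $\nabla_\mu q_{b,c}$ and $\partial_\omega q_{b,c}$ vanish at the true value.
By step 2 this value is a global minimizer, that is, $d(b,c)=q_{b,c}(\mu,\omega)$.

5. \textit{Coverage.}
The fixed point is non-random, and $\log U_\tau\ge b'\hat\mu+cs+q_{b,c}(\mu,\omega)$.
Thus $\PP(Y_\A\le U_\tau)\ge\PP\{T_{b,c}(\mu,\omega)\le q_{b,c}(\mu,\omega)\}=\tau$.
\done

\proofof{Theorem \ref{t:prop}}

1. \textit{Part $(ii)$.}
By (\ref{gibbs}), $T_{b,c}\ge H(b)+\omega(b'Z-cS)$.
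For $c=t_\tau\sigma_b$ the $\tau$-quantile of $b'Z-cS$ is zero, so $d(b,c)\ge H(b)$.
Taking $b=w(m)$ gives the inequality.
If $N=1$ then $T_{1,c}=\omega(Z-cS)$.
Hence $d(1,c)$ is $0$ for $c\le t_\tau\sigma$ and $-\infty$ otherwise, which gives equality.

2. \textit{Part $(i)$.}
Fix $s$ and let $f(b,c)=cs+d(b,c)$.
As an infimum of continuous functions, $f$ is upper semi-continuous.
We have $f(b,c)\le cs+q_{b,c}(0,v)$ for every $v>0$.
Apply (\ref{largec}) with $v=2s/S_{1-\tau}$ for $c\to\infty$, and with $v=s/(2S_\tau)$ for $c\to-\infty$.
This shows that $f\to-\infty$ as $|c|\to\infty$, uniformly in $b$.
So $f$ is bounded above, and $u_\tau$ is finite in view of step 1.

Monotonicity in $\tau$ and $m$ and the translation property are immediate from (\ref{env}).
If $\A$ is enlarged, extend $b$ by zeros.
Then $T_{b,c}$ increases, so $d(b,c)$ does not decrease.

3. \textit{Part $(iii)$.}
Label the cell $(k,2)$ as 1 and let $e_1$ be the corresponding vertex of $\Delta$.
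Let $m_1=0$ and $m_a\to-\infty$ for $a\ne1$.
By steps 1 and 2, $u_\tau(m,s)\ge t_\tau s\sigma_{e_1}$.
Since $b'm\le0$, the properties of $f$ force any sequence of approximate maximizers in (\ref{env}) to have bounded $c$ and $b\to e_1$.
Upper semi-continuity gives $\limsup u_\tau(m,s)\le\sup_cf(e_1,c)$.
Setting $\mu_a=-\infty$ for $a\ne1$ shows that this supremum is at most the single cell value $t_\tau s\sigma_{e_1}$.
Hence $u_\tau(m,s)\to t_\tau s\sigma_{e_1}$.

Now let $\beta_2\to\infty$ with the other effects fixed.
Cell 1 is the only future cell in column 2.
For each $(E,D,S)$ we therefore get $\log U_\tau-\hat\mu_1\to t_\tau s\sigma_{e_1}$ and $\log Y_\A-y_1\to0$.
The coverage tends to that of the Student bound, which is $\tau$.
\done

\proofof{Theorem \ref{t:sim}}
Define
\[
  \phi_{b,v}=\{\Lambda_b(vE)-vb'D+v^2/2\}/(vS),
\]
and let $\phi^*_{b,v}$ be the same function of the simulated copy.
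The objective in (\ref{G}) equals
\begin{equation}\label{obj}
  b'\hat\mu+H(b)-v^2/2+s\phi^*_{b,v}.
\end{equation}
As in step 1 of the proof of Theorem \ref{t:main}, $\phi_{b,v}$ has a continuous, strictly increasing distribution function.

1. \textit{Part $(i)$.}
Take $b=w(\mu)$ and $v=\omega$ at the true value.
Then $g(\mu+\omega E)=b'\mu+H(b)+\Lambda_b(\omega E)$, so that
\[
  \log Y_\A=b'\hat\mu+H(b)-\omega^2/2+s\phi_{b,\omega}.
\]
By (\ref{obj}), $\log Y_\A\le G_{(r)}$ whenever $\phi_{b,\omega}$ is at most the $r$th smallest of its $B$ independent copies.
This has probability $r/(B+1)$.

2. \textit{Part $(ii)$.}
Let $\kappa_b(v)$ be the $\tau$-quantile of $\phi_{b,v}$.
It is continuous in $v$ and tends to $t_\tau\sigma_b$ as $v\to0$.
It tends to infinity with $v$, because $\phi_{b,v}\ge(b'Z+v/2)/S$ by Jensen's inequality.
By (\ref{obj}), the $\tau$-quantile of $G$ is at least
\begin{equation}\label{minor}
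  b'\hat\mu+H(b)-v^2/2+s\kappa_b(v)
\end{equation}
for all $b$ and $v$.
On the other hand, at $\mu_a=\log b_a$,
\[
  T_{b,c}(\mu,v)=H(b)-v^2/2+vS(\phi_{b,v}-c).
\]
If $c>t_\tau\sigma_b$, choose $v$ with $\kappa_b(v)=c$.
Then $d(b,c)\le H(b)-v^2/2$, and the rule $(b,c)$ is at most (\ref{minor}).
If $c\le t_\tau\sigma_b$, let $v\to0$ to get $d(b,c)\le H(b)$.
The rule is then at most the limit of (\ref{minor}) as $v\to0$.
Take the supremum over the rules.

3. \textit{Part $(iii)$.}
The lemma of Hoeffding (1963) states that $\log\EE e^W\le\EE W+L^2/8$ if $W$ lies in an interval of length $L$.
With Jensen's inequality it gives
\begin{equation}\label{hoeff}
  b'x\le\Lambda_b(x)\le b'x+|x|^2/4 .
\end{equation}
For the lower bound on $G$, take $b=w(\hat\mu)$ and $v\to0$ in (\ref{G}).
For the upper bound, let $Z^*=E^*-D^*$.
Insert (\ref{hoeff}) in (\ref{G}) and maximize over $b$ and $v$ separately, which gives
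\[
  G\le g(\hat\mu+\omega^*Z^*)+(\omega^*)^2(|E^*|^2+2)^2/32 .
\]
Now use $g(m+x)=g(m)+\Lambda_{w(m)}(x)$ and (\ref{hoeff}) again.
The result follows with $\Gamma=\{|Z^*|^2/4+(|E^*|^2+2)^2/32\}/(S^*)^2$.
\done

\proofof{Theorem \ref{t:small}}

1. \textit{The expansion.}
The lower bound is Theorem \ref{t:prop}$(ii)$.
Parts $(ii)$ and $(iii)$ of Theorem \ref{t:sim} hold for any value $m$ of $\hat\mu$.
Thus $\{u_\tau(m,s)-g(m)\}/s$ is at most the $\tau$-quantile of $b'Z^*/S^*+s\Gamma$, where $b=w(m)$.
Let $\bar\sigma=\max_{b\in\Delta}\sigma_b$. For $\epsilon>0$,
\[
  \PP(b'Z^*/S^*+s\Gamma\le t_\tau\sigma_b+2\epsilon)\ge\PP(\mathsf{t}_\nu\le t_\tau+\epsilon/\bar\sigma)-\PP(\Gamma>\epsilon/s).
\]
The right hand side does not depend on $m$ and exceeds $\tau$ for small $s$.
This proves the expansion. The comparison with (\ref{KN}) follows by expanding the logarithm.

2. \textit{Coverage.}
We have $\log Y_\A=g(\hat\mu+\omega Z)$, and $w$ is Lipschitz.
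By step 1 and (\ref{hoeff}), uniformly in $\xi$,
\[
  (\log Y_\A-\log U_\tau)/s=w(\mu)'Z/S-t_\tau\sigma_{w(\mu)}+\mathrm{o}_\PP(1).
\]
Since $\sigma_b^2\ge1/N$, the coverage tends to $\tau$ uniformly.
In the generalized model the variables $(y_{ij}-\mu_{ij})/\omega$ are asymptotically independent standard normal, by Kuang and Nielsen (2018, Theorem 3.3).
The variables $(E,D,S)$ defined by (\ref{EDS}) then converge to the law used above, and the same expansion applies.
\done

\proofof{Theorem \ref{t:fixed}}
Fix $(b,c)$.
Let $v=s/S_\eta$ if $c\ge0$ and $v=s/S_{1-\eta}$ otherwise.
Choose $|e|\le1$ with $b'V^{1/2}e=(b'Vb)^{1/2}$ and put $\mu=m+vzV^{1/2}e$. Then
\[
  b'm+cs+T_{b,c}(\mu,v)=g(\mu+vE)-v\{z(b'Vb)^{1/2}+b'D\}-c(vS-s).
\]
Here $s$ is a fixed number.
Each of the two subtracted terms is non-negative with probability at least $1-\eta$.
The $\tau$-quantile of the left hand side is therefore at most $Q_{\tau+2\eta}(\mu,v)$, and it is at least $b'm+cs+d(b,c)$.
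This proves the inequality.

For the limit, note that $Q$ is continuous in all its arguments and that $\eta$ is arbitrary.
Hence $\log U_\tau\le Q_\tau(\mu,\omega)+\mathrm{o}_\PP(1)$.
Let $F$ be the continuous, strictly increasing distribution function of $\log Y_\A$.
Then $F(\log U_\tau)\le\tau+\mathrm{o}_\PP(1)$, while $\EE F(\log U_\tau)\ge\tau$ by Theorem \ref{t:main}.
So $F(\log U_\tau)\to\tau$ in probability.
\done

\proofof{Theorem \ref{t:noexact}}
Suppose that such bounds exist.
Probabilities in an exponential family are real analytic in the parameters, see Lehmann and Romano (2005, Theorem 2.7.1).
Both coverages therefore equal $\tau$ for all $(\xi,\omega)$.
Label the cells $(k,2)$ and $(2,k)$ as 1 and 2, let $R=Y_\A-Y_1$ and define
\[
  P_+(\xi,\omega)=\PP(U_1<Y_1\le U),\qquad
  P_-(\xi,\omega)=\PP(Y_1\le U<Y_1+R).
\]
Each of these equals $\PP(Y_1\le U)-\tau$, so $P_+=P_-$.

1. \textit{The design.}
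We claim that
\[
  \hat\mu_{2k}=y_{1k}+\frac1{k-1}\sum_{j<k}(y_{2j}-y_{1j}),\qquad
  \hat\mu_{k2}=y_{k1}+\frac1{k-1}\sum_{i<k}(y_{i2}-y_{i1}).
\]
Both right hand sides are unbiased.
Their coefficient arrays are sums of a row effect and a column effect on $\I$, so they are the least squares estimators.
They share only the four observations with $i,j\le2$, whose contributions to the covariance cancel.
Thus $V_{12}=0$ and $V_{11}=V_{22}=(k+1)/(k-1)$.
Put $\lambda=1/(1+V_{11})$ and $\rho=1-\lambda$, so that $\lambda^2V_{11}+\rho^2=\rho$.

2. \textit{We show that, for $\omega\ge1$,}
\begin{equation}\label{upper}
  P_-(\xi,\omega)\le3\exp\{(1+\rho)\omega^2/2\}\sum_{a\ne1}\exp(\mu_a-\mu_1).
\end{equation}
The variables $R$, $Y_1$ and $(U,\hat\mu_1)$ are independent.
Split the event defining $P_-$ in two.

If $R>U/2$, the event implies $2R>\max(e^{\hat\mu_1},Y_1)\ge\exp(\lambda\hat\mu_1+\rho y_1)$.
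By Markov's inequality this has probability at most $2\,\EE(R)\exp(-\mu_1+\rho\omega^2/2)$.

If $R\le U/2$, the event puts $Y_1$ in an interval of length $R$ lying above $e^{\hat\mu_1}/2$.
The density of $Y_1$ at $e^{\mu_1+x}$ is $(2\pi\omega^2)^{-1/2}\exp\{-\mu_1-x-x^2/(2\omega^2)\}$.
On the interval we have $x\ge\omega D_1-\log2$.
Write $x=\lambda x+\rho x$ and use $-\rho x-x^2/(2\omega^2)\le\rho^2\omega^2/2$.
The density is then at most $\exp(-\mu_1-\lambda\omega D_1+\rho^2\omega^2/2)$.
Taking expectations, this part has probability at most $\EE(R)\exp(-\mu_1+\rho\omega^2/2)$.

Since $\EE(R)=\sum_{a\ne1}\exp(\mu_a+\omega^2/2)$, we obtain (\ref{upper}).

3. \textit{Let $\mathcal{C}=\{\xi:\mu_a\le\mu_1\text{ for all }a\in\A\}$. We show that, for some $\kappa>0$,}
\begin{equation}\label{lower}
  P_-(\xi,1)\ge\kappa\exp(\mu_2-\mu_1)\qquad\text{for all }\xi\in\mathcal{C}.
\end{equation}
Choose $K\ge1$ so that, throughout $\mathcal{C}$, the events $Y_\A>Ke^{\mu_1}$ and $e^{\hat\mu_1}<e^{\mu_1}/K$ each have probability at most $(1-\tau)/3$.
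Since $\PP(U<Y_\A)=1-\tau$, the event $e^{\mu_1}/K\le U\le Ke^{\mu_1}$ has probability at least $(1-\tau)/3$.
Independently, $Y_2\ge e^{\mu_2}$ with probability $1/2$.
Given both events, it suffices that $U-e^{\mu_2}/(2K)<Y_1\le U$.
This interval lies within $[e^{\mu_1}/(2K),Ke^{\mu_1}]$, where the density of $Y_1$ is at least a constant times $e^{-\mu_1}$.
This proves (\ref{lower}).

4. \textit{Changing the variance.}
The event defining $P_+$ involves the payments only through the upper triangle and $y_1$.
These form a regression with $\nu+1$ residual degrees of freedom and inverse moment matrix $W=(X'X+X_1X_1')^{-1}$, where $X_a$ is the design vector of cell $a$.
For $\omega>1$, draw $\xi^*\sim\mathsf{N}\{\xi,(\omega^2-1)W\}$ and generate these data from $(\xi^*,1)$.
The fitted values then have the same law as under $(\xi,\omega)$.
The residual vector is independent of them and has scale 1 instead of $\omega$.
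The density under $(\xi,\omega)$ is thus at least $\omega^{-\nu-1}$ times the mixture density.
By $P_+=P_-$ and (\ref{lower}),
\begin{equation}\label{mix}
  P_-(\xi,\omega)\ge\omega^{-\nu-1}\EE P_+(\xi^*,1)
  \ge\kappa\,\omega^{-\nu-1}\EE\big[\exp\{(X_2-X_1)'\xi^*\}1_{(\xi^*\in\mathcal{C})}\big].
\end{equation}
The Sherman-Morrison formula and $V_{12}=0$ give $(X_2-X_1)'W(X_2-X_1)=V_{22}+\rho$.

5. \textit{The contradiction.}
Set $\beta_2=2M$ and $\alpha_2=M$, with all other effects zero.
Then $\mu_1=2M$, $\mu_2=M$, and $\mu_a=0$ for all other future cells.
Multiply (\ref{upper}) and (\ref{mix}) by $e^M$ and let $M\to\infty$.
The indicator tends to one, and we get
\[
  \kappa\,\omega^{-\nu-1}\exp\{(V_{22}+\rho)(\omega^2-1)/2\}\le3\exp\{(1+\rho)\omega^2/2\}.
\]
Since $V_{22}>1$, this is false for large $\omega$.
\done

\proofof{Theorem \ref{t:nolimit}}
Suppose the result is false.
Then, along a sequence $k\to\infty$, there are bounds $U_k$ that satisfy the stated lower limit and whose coverage tends to $\tau$ uniformly in $\xi$.

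1. \textit{A submodel with two parameters.}
Set the column effects to zero.
For real $\ell$ and $\theta$, let $\mu_{ij}$ equal $\ell-2\theta/3-\log k$ in row $k$, equal $\ell+\theta/3-\log k$ in row $k-1$, and equal $-2k$ in the other rows.
By the law of large numbers, for fixed $\theta$ and uniformly in $|\ell|\le k$,
\begin{equation}\label{lln}
  \log Y_\J=\ell+\gamma(\theta)+\mathrm{o}_\PP(1),\qquad
  \gamma(\theta)=\omega^2/2-2\theta/3+\log(1+e^\theta).
\end{equation}
Let $x_1=y_{k1}+\log k$ and $x_2=(y_{k-1,1}+y_{k-1,2})/2+\log k$.
Then
\[
  \bar x=(x_1+2x_2)/3\sim\mathsf{N}(\ell,\omega^2/3),\qquad z=x_2-x_1\sim\mathsf{N}(\theta,3\omega^2/2).
\]
Let $r$ collect the first $k-2$ rows, the difference $y_{k-1,2}-y_{k-1,1}$ and any random numbers.
The variables $\bar x$, $z$ and $r$ are independent and determine $U_k$.
The law of $r$ does not depend on $(\ell,\theta)$.

2. \textit{Averaging over the level.}
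As in the Hunt-Stein argument, draw $\ell$ uniformly from $[-k,k]$.
Put $\zeta=\bar x-\ell$ and $v_k=\log U_k-\bar x$.
By (\ref{lln}), the bound fails when $v_k<\gamma(\theta)-\zeta+\mathrm{o}_\PP(1)$.
The law of $(\bar x,\zeta)$ is within $\mathrm{O}(1/k)$ in total variation of the law under which $\bar x$ is uniform on $[-k,k]$ and independent of $\zeta\sim\mathsf{N}(0,\omega^2/3)$.
From now on we use the latter law.
Then $v_k$ is independent of $\zeta$, which has a bounded density.
Integrating out $\zeta$ gives, for every real $\theta$,
\begin{equation}\label{prelimit}
  \EE\big[L_\theta(z)\,\Phi\{\sqrt3(\gamma(\theta)-v_k)/\omega\}\big]\to1-\tau .
\end{equation}
Here the expectation is taken under $\theta=0$, and $L_\theta(z)=\exp\{(2\theta z-\theta^2)/(3\omega^2)\}$ is the likelihood ratio.

3. \textit{Passing to the limit.}
Row $k$ has one observation, so $\hat\mu_{kj}=y_{k1}+\hat\beta_j-\hat\beta_1$.
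Let $\eta_k$ be the average of $\hat\beta_j-\hat\beta_1$ over $j\ge2$.
It is unchanged when a constant is added to a row, so it is a function of $r$.
It has mean zero.
Its variance is at most $2\omega^2$ by the Gauss-Markov theorem, since $y_{1j}-y_{11}$ is unbiased for $\beta_j-\beta_1$.
The lower limit on $U_k$ and Jensen's inequality give $U_k\ge c_0(k-1)\exp(y_{k1}+\eta_k)$, that is,
\[
  v_k\ge\log\{c_0(k-1)/k\}-2z/3+\eta_k .
\]
Along a subsequence, $(z,v_k)$ therefore converges in distribution to some $(z,v)$ with values in $\R\times(-\infty,\infty]$.
The law of $z$ is fixed, so the integrands in (\ref{prelimit}) are uniformly integrable.
With $\Phi(-\infty)=0$, we get
\begin{equation}\label{identity}
  \EE\big[L_\theta(z)\,\Phi\{\sqrt3(\gamma(\theta)-v)/\omega\}\big]=1-\tau\qquad\text{for all real }\theta .
\end{equation}

4. \textit{Analytic continuation.}
The function $\gamma$ is analytic on the strip $|\mathrm{Im}\,\theta|<\pi$.
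The function $\Phi$ is entire, and integration along a horizontal line gives $|\Phi(x+\mathrm{i}y)|\le e^{y^2/2}\Phi(x)$.
The integrand in (\ref{identity}) is thus locally dominated, and the left hand side is analytic on the strip.
Hence (\ref{identity}) holds throughout the strip.
At $\theta=\mathrm{i}\psi$ with $0<\psi<\pi$,
\[
  |L_\theta(z)|=\exp\{\psi^2/(3\omega^2)\},\qquad
  \gamma(\theta)=\omega^2/2+\log\{2\cos(\psi/2)\}-\mathrm{i}\psi/6 .
\]
As $\psi\to\pi$, the real part of $\gamma(\theta)$ tends to $-\infty$ while the imaginary part stays bounded.
Since $v>-\infty$, dominated convergence shows that the left hand side of (\ref{identity}) tends to zero.
This contradicts $\tau<1$.
\done

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{References}
\begin{description}
\setlength\itemsep{-3pt}
\setlength\labelsep{0pt}
\item Barnard, G.A.\ (1963) Discussion of ``The spectral analysis of point processes'' by M.S.\ Bartlett. \textit{Journal of the Royal Statistical Society} series B 25, 294.
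\item Barndorff-Nielsen, O.E.\ and Cox, D.R.\ (1996) Prediction and asymptotics. \textit{Bernoulli} 2, 319--340.
\item Beran, R.\ (1990) Calibrating prediction regions. \textit{Journal of the American Statistical Association} 85, 715--723.
\item Berger, R.L.\ (1982) Multiparameter hypothesis testing and acceptance sampling. \textit{Technometrics} 24, 295--300.
\item Fr{\"o}hlich, A.\ and Weng, A.\ (2018) Parameter uncertainty and reserve risk under Solvency II. \textit{Insurance: Mathematics and Economics} 81, 130--141.
\item Gerrard, R.\ and Tsanakas, A.\ (2011) Failure probability under parameter uncertainty. \textit{Risk Analysis} 31, 727--744.
\item Hirano, K.\ and Porter, J.R.\ (2012) Impossibility results for nondifferentiable functionals. \textit{Econometrica} 80, 1769--1790.
\item Hoeffding, W.\ (1963) Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association} 58, 13--30.
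\item Kremer, E.\ (1982) IBNR-claims and the two-way model of ANOVA. \textit{Scandinavian Actuarial Journal}, 47--55.
\item Kuang, D.\ and Nielsen, B.\ (2018) Generalized log-normal chain-ladder. arXiv:1806.05939.
\item Lawless, J.F.\ and Fredette, M.\ (2005) Frequentist prediction intervals and predictive distributions. \textit{Biometrika} 92, 529--542.
\item Lehmann, E.L.\ and Romano, J.P.\ (2005) \textit{Testing Statistical Hypotheses}, 3rd edn. New York: Springer.
\item Linnik, Yu.V.\ (1968) \textit{Statistical Problems with Nuisance Parameters}. Providence, RI: American Mathematical Society.
\item Martin, R.\ and Lingham, R.T.\ (2016) Prior-free probabilistic prediction of future observations. \textit{Technometrics} 58, 225--235.
\item Pr{\'e}kopa, A.\ (1971) Logarithmic concave measures with application to stochastic programming. \textit{Acta Scientiarum Mathematicarum} 32, 301--316.
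\item Severini, T.A., Mukerjee, R.\ and Ghosh, M.\ (2002) On an exact probability matching property of right-invariant priors. \textit{Biometrika} 89, 952--957.
\item Verrall, R.J.\ (1991) On the estimation of reserves from loglinear models. \textit{Insurance: Mathematics and Economics} 10, 75--80.
\end{description}

\end{document}
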